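# A Dichotomy for Cardinality Robustness in Independence Systems with Bounded Circuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independent set is *α-robust* if, for every $k$, its $k$ most expensive elements are worth at least $\alpha$ times the best independent set of size at most $k$. We determine the complexity of maximizing $\alpha$ on every minor-closed class of independence systems whose circuits have bounded size. The problem is polynomially solvable if the class omits a direct sum of copies of the three-element non-matroid $P_3$, and it is strongly NP-hard otherwise. With an additional knapsack constraint, it has an FPTAS if the class omits a direct sum of two-element circuits, and it is strongly NP-hard otherwise.

The main ingredient is a quantitative form of the greedy characterization of matroids. Suppose that a system on $n$ elements has circuits of size at most $d$, and let $\tau$ be the largest number of copies of $P_3$ whose direct sum is a minor. We prove that the maximum number of locally optimal sets, over all orders of the elements, lies between $2^{\tau}$ and $(n+1)^{c_d\tau}$, where $c_d$ depends only on $d$.

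## 1 Introduction

An *independence system* on $E=\{1,\dots,n\}$ is a nonempty family $\mathcal F\subseteq 2^E$ closed under taking subsets. Its members are *independent*, and the minimal dependent sets are its *circuits*. Given prices $p\in\mathbb Z_+^E$, let $p_{\le k}(X)$ be the sum of the $\min\{k,|X|\}$ largest prices in $X$, and put $\mathrm{opt}_k=\max_{Y\in\mathcal F}p_{\le k}(Y)$. We assume $\mathrm{opt}_1>0$. The *robustness* of $X\in\mathcal F$ is

$$\alpha(X)=\min_{1\le k\le n}\frac{p_{\le k}(X)}{\mathrm{opt}_k},$$

and $X$ is *α-robust* if $\alpha(X)\ge\alpha$. The *max-robust problem* asks for an independent set of maximum robustness. In its *knapsack version* we also receive weights $w\in\mathbb Z_+^E$ and a capacity $C$, and $\mathcal F$ is replaced throughout by $\{X\in\mathcal F\mid w(X)\le C\}$.

This notion is due to Hassin and Rubinstein [10], who proved that every graph has a $1/\sqrt2$-robust matching. Worst-case guarantees followed for matroid intersections [6], general independence systems [11], and randomized solutions [13, 16]. Less is known about the best solution for a given instance. On a matroid, the greedy set is 1-robust [4, 8, 17]. For matchings, the problem is NP-hard [6]. Kakimura, Makino, and Seimi [12] showed that for a single knapsack constraint it is weakly NP-hard and has a fully polynomial time approximation scheme (FPTAS). They contrasted this with matchings, and observed that theirs was the first positive result beyond matroids. This raises the question of what separates the tractable systems from the others.

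We answer this question for all minor-closed classes with bounded circuit size. Such classes include stable sets in hereditary classes of graphs, matchings, set packings, and independent sets in hypergraphs of bounded rank. A system is given by its list of circuits.

For $S\in\mathcal F$, the *contraction* $\mathcal F/S$ is $\{Y\subseteq E\setminus S\mid S\cup Y\in\mathcal F\}$. A *minor* is a contraction restricted to a subset of its elements, taken up to isomorphism. Two small systems govern the answer.

- The *pair* $K_2$ has two elements, which form a circuit.
- The *fork* $P_3$ has a *center* $u$, two *leaves* $a,b$, and circuits $\{u,a\}$ and $\{u,b\}$. It is the smallest system that is not a matroid.

We write $rK_2$ and $rP_3$ for the direct sums of $r$ copies, that is, for the stable sets of $r$ disjoint edges and of $r$ disjoint three-vertex paths. For a minor-closed class $\mathcal C$ with bounded circuit size, we prove the following classification (Theorem 5.3).

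| The class $\mathcal C$ | Max-robust problem | Knapsack version |
|---|---|---|
| omits some $rK_2$ | polynomial time | pseudo-polynomial time, FPTAS |
| contains every $rK_2$, omits some $rP_3$ | polynomial time | strongly NP-hard |
| contains every $rP_3$ | strongly NP-hard | strongly NP-hard |

In particular, unless P = NP, the FPTAS of [12] does not extend even to knapsacks with disjoint pairs of mutually exclusive items.

The polynomial algorithm rests on a structural theorem. Order the elements from best to worst. Call an independent set *locally optimal* if no element can be added to it and none of its elements can be exchanged for a better one. By the theorems of Rado, Gale, and Edmonds [17, 8, 4], matroids are exactly the systems with one locally optimal set for each order. Let $\tau(\mathcal F)$ be the largest $r\ge0$ such that $rP_3$ is a minor of $\mathcal F$. We show that, if circuits have size at most $d$, every order has at most $(n+1)^{c_d\tau(\mathcal F)}$ locally optimal sets, and some order has at least $2^{\tau(\mathcal F)}$. The case $\tau=0$ is the classical theorem. For fixed $d$ and $\tau$, these sets can be listed in polynomial time. The list also yields a maximum price independent set and an optimal randomized robust solution.

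Two lines of work are closest to this theorem. The first bounds the number of *maximal* independent sets when $rK_2$ is excluded. This was done for graphs in [5, 2, 1] and for bounded circuit size by Yolov [18]. These results do not cover even partition matroids, which can have exponentially many maximal sets. The second concerns graphs with no induced $rP_3$. Lozin and Mosca [15] and Lozin [14] showed that their stable sets are covered by polynomially many induced disjoint unions of cliques; a full proof is in [7, Lemma 8]. This implies our upper bound for $d=2$. That argument deletes the neighborhood of an induced path, an operation with no direct analogue for larger circuits.

Our proof borrows three devices from [18]: recursion on the last element, simultaneous treatment of all states of the gadgets found so far, and random fixing of gadgets. Yolov's recursion passes to an intersection of contractions. This step fails for forks, because the intersection of two matroids can contain arbitrarily many of them. We instead certify each obstruction within a single contraction, and then turn these obstructions into a direct sum of forks by a saturation argument.

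Section 2 contains the hardness results, and Section 3 proves the structural theorem. Section 4 derives the polynomial algorithm. Section 5 gives the FPTAS and completes the classification.

## 2 Strong NP-hardness for Forks and Pairs

In this section we prove the two negative results.

**Theorem 2.1.** *The max-robust problem is strongly NP-hard on the systems $rP_3$, $r\ge1$.*

**Theorem 2.2.** *The knapsack version is strongly NP-hard on systems whose circuits are disjoint pairs.*

A fork is the matching system of a three-edge path, and hardness for matchings is due to Fujita, Kobayashi, and Makino [6]. The classification needs strong hardness on the particular systems $rP_3$, so we give a full proof.

For a finite list $x$ of nonnegative numbers, let $\mathrm{top}_k(x)$ be the sum of its $k$ largest entries, or of all entries if there are fewer. Put $g_x(t)=\sum_i(x_i-t)^+$, where $z^+=\max\{z,0\}$. The next fact is standard in the theory of majorization.

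**Lemma 2.3.** *Let $R\ge0$. Then $\mathrm{top}_k(y)-\mathrm{top}_k(x)\le R$ for all $k\ge 0$ if and only if $g_y(t)-g_x(t)\le R$ for all $t\ge0$.*

*Proof.* Use $\mathrm{top}_k(x)=\min_{t\ge0}(kt+g_x(t))$ and $g_x(t)=\max_{k\ge0}(\mathrm{top}_k(x)-kt)$. □

Both reductions start from the following problem.

**Problem:** EXACT SELECTION

**Instance:** Positive integers $\ell_i<h_i$ and $q_i$ for $i=1,\dots,m$, and a finite set $T$ of positive integers with $\min T\le\min_i\ell_i$, all in unary.

**Question:** Call a list $x$ with $x_i\in\{\ell_i,h_i\}$ a *selection*, and call it *exact* if $g_x(t)=g_q(t)$ for all $t\in T$. Is there an exact selection?

**Lemma 2.4.** *EXACT SELECTION is NP-hard, even on instances in which every exact selection satisfies $g_x(t)\ge g_q(t)$ for all real $t$.*

*Proof.* We reduce from EXACT COVER BY 3-SETS [9], with $3r$ points and $s\ge r$ triples. Give each point, each triple, and one extra symbol $*$ its own positive multiple of 10, denoted $b_z$. Call $[b_z,b_z+3]$ the *cell* of $z$. For each triple $S=\{v_1,v_2,v_3\}$, create six pairs $\{\ell_i,h_i\}$:

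$$\{b_S,b_{v_1}\},\quad\{b_S,b_{v_2}\},\quad\{b_S+3,b_{v_3}\},\quad\text{and three copies of }\{b_S+1,b_*\}.$$

The list $q$ has three copies of $b_S+1$ for each triple $S$, one copy of $b_v$ for each point $v$, and $3(s-r)$ copies of $b_*$. Its length is $m=6s$. Let $T$ consist of all numbers $b_z-2$ and $b_z-1$.

For a list with entries in the cells, the values $g(b_z-2)$ and $g(b_z-1)$ determine the number and the sum of the entries that are at least $b_z$, and conversely. Hence $x$ is exact if and only if $x$ and $q$ have the same number of entries and the same sum in each cell.

In the cell of a triple $S$, the offsets from $b_S$ must therefore be $(1,1,1)$ or $(0,0,3)$. In the first case, the other three pairs of $S$ put one entry in the cell of each point of $S$. In the second case, they put three entries in the cell of $*$. Thus exact selections correspond to exact covers.

An exact selection arises from $q$ by replacing some groups $(b+1,b+1,b+1)$ by $(b,b,b+3)$. Convexity then gives $g_x\ge g_q$. □

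Fix an instance as in Lemma 2.4, and define

$$c_i=\sum_{t\in T}\big((h_i-t)^+-(\ell_i-t)^+\big)\ge1,\qquad \Delta=\sum_{t\in T}\big(g_q(t)-g_\ell(t)\big).$$

For a selection $x$, let $c(x)$ be the sum of $c_i$ over all $i$ with $x_i=h_i$. Then $c(x)-\Delta=\sum_{t\in T}(g_x(t)-g_q(t))$. Hence exact selections have $c(x)=\Delta$, and

$$x\text{ is exact}\iff c(x)\le\Delta\ \text{ and }\ g_x(t)\ge g_q(t)\text{ for all }t\in T.\tag{1}$$

We may assume $\Delta\ge1$, since otherwise only $x=\ell$ can be exact.

Let $B$ and $B+\omega$ be the smallest and largest numbers among $\ell,h,q,T$. Adding a common positive integer to all these numbers preserves exactness, the property in Lemma 2.4, and the values $c_i,\Delta,\omega$. So we may increase $B$ to any polynomially bounded value.

*Proof of Theorem 2.1.* Put $\Lambda=m\omega$ and $R=\Lambda\Delta$. Take $B\ge R+2$ with $B\ge\Lambda c_i+\omega$ for all $i$. Write $(e;a,b)$ for a fork whose center has price $e$ and whose leaves have prices $a,b$. We take the direct sum of the following forks.

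- For each $i$, a *main fork* $(h_i;\ \ell_i,\ \Lambda c_i+h_i-\ell_i)$.
- For each $t\in T$, exactly $\rho_t=R-g_h(t)+g_q(t)$ *test forks* $(t+1;t,t)$. Here $\rho_t\ge0$, because $|g_h(t)-g_q(t)|\le m\omega\le R$.
- One fork $(0;H,0)$, where $H=(R+1)(U+1)$ and $U$ is the sum of all other prices.

The instance and its prices have polynomial size. Let $\alpha=1-R/H$. Since $H\le\mathrm{opt}_k\le H+U$, we have $R\le(1-\alpha)\mathrm{opt}_k<R+1$. By integrality, $X$ is $\alpha$-robust if and only if

$$\mathrm{opt}_k-p_{\le k}(X)\le R\quad\text{for all }k.\tag{2}$$

For $k=1$ this forces $X$ to contain the element of price $H$. It suffices to consider maximal independent sets $X$ containing that element. Such a set takes either the center or both leaves of each fork. It defines a selection $x$, with $x_i=h_i$ when it takes the center of the $i$th main fork.

Consider a main or test fork $(e;a,b)$. It has $e>a\ge b$, and we put $s=a+b-e<b$. Its two choices contribute $(e-t)^+$ and $(a-t)^++(b-t)^+$ to the function $g$ of the price list. Define the *loss* of a choice at $t$ as the larger contribution minus the chosen one. A direct calculation gives the following.

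- The center has loss $(s-t)^+$.
- The leaves have loss at most $e-a$. Their loss is zero for $t\le s$, and equals $(e-t)^+-(a-t)^+$ for $t\ge b$.

Main forks have $s=\Lambda c_i$. At integer arguments, the leaves of a test fork $(t+1;t,t)$ have loss 1 at $t$ and loss 0 elsewhere.

Let $L(t)$ be the total loss of $X$. For every price list, $g$ is linear between consecutive integers. By Lemma 2.3, condition (2) is therefore equivalent to $L(t)\le R$ for all integers $t\ge0$. If $X$ takes the leaves of all test forks, then

$$L(t)=g_h(t)-g_x(t)+\rho_t=R+g_q(t)-g_x(t)\qquad(t\in T).\tag{3}$$

Suppose that $X$ is $\alpha$-robust. The center of a test fork has loss at least $B-1>R$ at zero, so $X$ takes no such center. Now $L(0)\le R$ gives $c(x)\le\Delta$. By (3) and (1), $x$ is exact.

Conversely, let $x$ be exact, and let $X$ be the corresponding set that takes the leaves of all test forks. For $t\in T$, (3) gives $L(t)=R$. At other integers only main forks contribute. If $t\le\Lambda$, their leaves have no loss, so $L(t)\le\Lambda c(x)=R$. Now let $t>\Lambda$. At least one center is chosen, since $c(x)=\Delta\ge1$, so the centers lose at most $R-\Lambda$ in total. The leaves lose at most $m\omega=\Lambda$. Hence $X$ is $\alpha$-robust.

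Thus, whenever an exact selection exists, any maximal extension of a max-robust set yields one. □

*Proof of Theorem 2.2.* Take $B\ge\omega$. Put $M=2B$, $N=4(M+1)$, and $N'=2(N+m)$. All $\ell_i,h_i,q_i$ lie in $[B,M]$. We use the following items.

| Items | Prices | Weight of each |
|---|---|---|
| high item $i$, for $i=1,\dots,m$ | $h_i$ | $c_i$ |
| low item $i$, for $i=1,\dots,m$ | $\ell_i$ | $0$ |
| fillers | $N$ copies of $M$, and $N'$ copies of $B$ | $0$ |
| decoys | $N+1$ copies of $2(M+1)$, and $2q_1,\dots,2q_m$ | $\Delta+1$ |
| special item | $H=5(M+1)$ | $C-\Delta$ |

The capacity $C$ is the total weight of the nonspecial items. The circuits are the $m$ pairs consisting of high item $i$ and low item $i$.

As in the reduction of [12], one expensive item is forced: the condition for $k=1$ shows that a $1/2$-robust set contains the special item. A maximal feasible set $X$ containing it has no decoy. It consists of the special item, all fillers, and a selection $x$ with $c(x)\le\Delta$. Its sorted price list is

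$$H,\quad M\ (N\text{ times}),\quad x\text{ sorted},\quad B\ (N'\text{ times}).$$

Any two sets of this form are within a factor of two of each other for every $k$.

Among the feasible sets without the special item, the best for every $k$ is the set $Y$ of all decoys, fillers, and high items. Half of its sorted price list is

$$M+1\ (N+1\text{ times}),\quad q\text{ sorted},\quad\text{a tail}.$$

The entries of the tail are at most $B$, and their sum is at most $(N+m)B+N'B/2=N'B$.

We compare the prefix sums of these two lists. For $k\le N+1$ we have $H+(k-1)M\ge k(M+1)$, with equality at $k=N+1$. For $k=N+1+j$ with $j\le m$, the required inequality is $\mathrm{top}_j(x)\ge\mathrm{top}_j(q)$. The inequalities for larger $k$ follow from the case $j=m$ and the bounds on the tail.

By Lemma 2.3, $X$ is $1/2$-robust if and only if $g_x(t)\ge g_q(t)$ for all $t\ge0$. By (1) and Lemma 2.4, this holds if and only if $x$ is exact. Since every exact selection has $c(x)=\Delta$, the theorem follows. □

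If the prices have sum $U$, distinct robustness values differ by at least $1/U^2$. An FPTAS would therefore solve the instances above exactly, so neither problem has one unless P = NP.

## 3 The Number of Locally Optimal Sets

In this section, smaller elements of $E=\{1,\dots,n\}$ are regarded as better. We write $X+u$ and $X-x$ for adding and removing one element. Thus $X\in\mathcal F$ is locally optimal if every $u\notin X$ satisfies

$$X+u\notin\mathcal F\qquad\text{and}\qquad X+u-x\notin\mathcal F\ \text{ for all }x\in X\text{ with }x>u.$$

Fix $d\ge2$, and put $\gamma_d=3^{d^2+2d}$ and $c_d=(d^2+d2^d+1)\gamma_d$.

**Theorem 3.1.** *Suppose that all circuits of $\mathcal F$ have size at most $d$. For every order of $E$, there are at most $(n+1)^{c_d\tau(\mathcal F)}$ locally optimal sets. For some order, there are at least $2^{\tau(\mathcal F)}$.*

We describe each locally optimal set by a sequence of small blocks, and then show that a long sequence forces a large direct sum of forks. Throughout, $\mathcal F$ has circuits of size at most $d$. Its minors inherit this property.

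A *frame* of length $K\ge0$ is a sequence of *blocks* $(A_t,u_t,W_t)$, $t=1,\dots,K$, such that all the sets $A_t,\{u_t\},W_t\subseteq E$ are pairwise disjoint and

$$|A_t|<d^2,\qquad 1\le|W_t|\le d2^d+1.$$

The two *states* of block $t$ are $A_t+u_t$ and $A_t\cup W_t$. A *$t$-context* is a union of one state from each of the first $t$ blocks; the only 0-context is $\emptyset$. A set $Y$ is *$t$-compatible* if $S\cup Y\in\mathcal F$ for every $t$-context $S$. The frame is *valid* if it satisfies the following two conditions.

**(F1)** Every $K$-context is independent.

**(F2)** For each $t$, there are a $(t-1)$-context $S$ and a set $D_t\subseteq (S\cup A_t\cup W_t)+u_t$ such that $u_t\in D_t$, $|D_t|\le d^2$, and $D_t-x\notin\mathcal F$ for all $x\in W_t$.

A frame determines a set by the following greedy procedure.

**Procedure** DECODE

**Step 1:** Put $j_t=\max W_t$ for $1\le t\le K$, and $j_{K+1}=0$. Put $V_0=E$ and

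$$V_t=\{i\in V_{t-1}\mid i\le j_t\}\setminus\big((A_t\cup W_t)+u_t\big).\tag{4}$$

**Step 2:** Start with $Y=\emptyset$. For $t=K,K-1,\dots,0$, do the following.

(a) Scan the elements $i\in V_t$ with $i>j_{t+1}$ in increasing order, and add $i$ to $Y$ if $Y+i$ is $t$-compatible.

(b) If $t\ge1$, add $A_t\cup W_t$ to $Y$.

**Step 3:** Return $Y$.

**Lemma 3.2.** *Every locally optimal set $X$ is returned by DECODE on some valid frame.*

*Proof.* Say that $Y$ *blocks* $u$ in a context $S$ if $(S\cup Y)+u$ is dependent and remains dependent after the removal of any one $x\in Y$ with $x>u$. We construct the blocks one at a time. With $V_t$ given by (4), we maintain two invariants.

**(I1)** $X\cap V_t$ is $t$-compatible.

**(I2)** Each $u\in V_t\setminus X$ is blocked by $X\cap V_t$ in some $t$-context.

For $t=0$ they say that $X$ is locally optimal.

Suppose that $t$ blocks have been constructed. For $0\le j\le n$, write $Y^j=\{i\in X\cap V_t\mid i\le j\}$. Call $j$ *good* if each $u\in V_t\setminus X$ with $u\le j$ is blocked by $Y^j$ in some $t$-context. By (I2), $n$ is good. Let $j$ be the least index such that $j,j+1,\dots,n$ are all good. For every $i\in V_t$ with $i>j$, we have

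$$i\in X\iff Y^{i-1}+i\text{ is }t\text{-compatible}.\tag{5}$$

The forward implication follows from (I1). If $i\notin X$, then $Y^i=Y^{i-1}$, and this set blocks $i$ in some context because $i$ is good. This proves (5).

If $j=0$, we stop with $K=t$. Otherwise $j-1$ is not good. So there is $u\in V_t\setminus X$ with $u<j$ that is not blocked by $Y^{j-1}$ in any $t$-context. Since $j$ is good, $Y^j$ blocks $u$ in some $t$-context $S^*$. In particular $Y^j\ne Y^{j-1}$, so $Y^j=Y^{j-1}+j$.

*Choice of $W$.* For each $t$-context $S$ such that $(S\cup Y^{j-1})+u$ is dependent, fix an element $x_S\in Y^{j-1}$ with $x_S>u$ whose removal makes this set independent. Choose $S$ uniformly at random among the $t$-contexts, and let

$$W'=\Big\{x\ \Big|\ \Pr[\,x_S\text{ is defined and equals }x\,]\ge\frac1{d2^d}\Big\}.$$

These events are disjoint, so $|W'|\le d2^d$.

We claim that $(Y^{j-1}\setminus W')+u$ is $t$-compatible. If not, its union with some $t$-context $S_0$ contains a circuit $Q$, and $Q$ is disjoint from $W'$. The circuit meets at most $d$ blocks. With probability at least $2^{-d}$, the random context $S$ agrees with $S_0$ on all of them. In that event $Q\subseteq(S\cup Y^{j-1})+u$, so $x_S$ is defined and belongs to $Q$. Since $|Q|\le d$, some element of $Q$ lies in $W'$, a contradiction.

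Put $W=W'+j$. All its elements are larger than $u$, its maximum is $j$, and

$$(Y^j\setminus W)+u\ \text{ is }t\text{-compatible}.\tag{6}$$

*Choice of $A$.* Since $Y^j$ blocks $u$ in $S^*$, the set $(S^*\cup Y^j)+u$ contains a circuit $Q_0$. By (I1), $u\in Q_0$. For each of the at most $d-1$ elements $x\in Q_0\cap W$, the same set also contains a circuit $Q_x$ avoiding $x$. Let $D$ be the union of $Q_0$ and these circuits. Then $|D|\le d^2$, and $D-x$ is dependent for every $x\in W$.

Put $A=D\cap(Y^j\setminus W)$, and take $(A,u,W)$ as block $t+1$. It lies in $V_t$, so it is disjoint from the earlier blocks. It satisfies the size bounds, and (F2) holds with $S^*$ and $D$.

*The invariants.* By (4), we have $X\cap V_{t+1}=Y^j\setminus(A\cup W)$. Adding the two states of the new block to this set gives $(Y^j\setminus W)+u$ and $Y^j$, respectively. Both are $t$-compatible, by (6) and (I1). This proves (I1) for $t+1$.

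Let $v\in V_{t+1}\setminus X$. Since $j$ is good, $Y^j$ blocks $v$ in some $t$-context $S$. Then $Y^j\setminus(A\cup W)$ blocks $v$ in the $(t+1)$-context $S\cup A\cup W$. This proves (I2).

The sets $V_t$ shrink strictly, so the construction stops. The final invariant (I1) gives (F1).

It remains to run DECODE on this frame. The index $j$ chosen in round $t$ is $j_{t+1}$. We use downward induction on $t$. Before scan (a), we have $Y=\{i\in X\cap V_t\mid i\le j_{t+1}\}$. By (5), the scan turns this into $X\cap V_t$. Step (b) then gives the set required for $t-1$. Hence the output is $X\cap V_0=X$. □

We next bound the length of a valid frame. A *switching family* in a system $\mathcal G$ is a family of pairs $(u_t,W_t)$ with two properties. First, the sets $\{u_t\}$ and $W_t$, again called *states*, are nonempty and pairwise disjoint. Second, every union of one state from each member is independent. A *condition of width $w$* for a member is a choice of one state from each of at most $w$ other members. We identify a condition with the union of these states.

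**Lemma 3.3.** *Suppose that each member of a switching family of size $K$ in $\mathcal G$ is assigned a condition of width $w$. Then there are $S\in\mathcal G$ and a subfamily of size at least $K/3^{w+1}$ that is a switching family in $\mathcal G/S$ and whose conditions are all contained in $S$.*

*Proof.* Treat the members independently. With probability $1/3$ each, put $u_t$ into $S$, put $W_t$ into $S$, or leave the member untouched. Retain the untouched members whose conditions lie in $S$. They form a switching family in $\mathcal G/S$. Each member is retained with probability at least $3^{-(w+1)}$, so some outcome retains enough members. □

**Lemma 3.4.** *A valid frame has length $K\le\gamma_d\,\tau(\mathcal F)$.*

*Proof.* Contract $\bigcup_tA_t$. By (F1), the pairs $(u_t,W_t)$ now form a switching family. The set $D_t$ meets at most $d^2-1$ other blocks. Assign to member $t$ the states that these blocks have in the context given by (F2), and apply Lemma 3.3. We obtain a contraction $\mathcal G$ of $\mathcal F$ with a switching family of size at least $K/3^{d^2}$ in which

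$$W_t+u_t-x\ \text{ is dependent for every }x\in W_t.\tag{7}$$

Since $W_t$ is nonempty and $\{u_t\}$ is independent, (7) implies $|W_t|\ge2$. Below we use the fact that a dependent set stays dependent when elements outside it are contracted.

Call $x\in W_t$ *harmless* if $\{u_t,x\}$ is independent together with every choice of states of the other members. If $x$ is harmless, contract it and replace $W_t$ by the nonempty set $W_t-x$. The result is again a switching family, and it still satisfies (7). To *saturate* the family means to repeat this operation until no element is harmless.

In a saturated family, consider any $t$ and any $x\in W_t$. Some choice of states of the other members, together with $\{u_t,x\}$, contains a circuit. By the switching property, this circuit contains both $u_t$ and $x$. It therefore meets at most $d-2$ other members. Consequently,

$$\text{there is a condition }T\text{ of width }d-2\text{ such that }T\cup\{u_t,x\}\text{ is dependent}.\tag{8}$$

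We use this twice. First, saturate the family, choose $a_t\in W_t$ for each $t$, and apply Lemma 3.3 to the conditions (8) for the elements $a_t$. In the resulting system, every remaining member satisfies (7), and $\{u_t,a_t\}$ is dependent.

Now saturate again. No $a_t$ is contracted, because it is never harmless. Since $|W_t|\ge2$ still holds, we can choose $b_t\in W_t-a_t$. Apply Lemma 3.3 to the conditions (8) for the elements $b_t$.

At least $K/3^{d^2+2(d-1)}\ge K/\gamma_d$ members remain. For each of them, both $\{u_t,a_t\}$ and $\{u_t,b_t\}$ are dependent. Every union that takes either $\{u_t\}$ or $\{a_t,b_t\}$ from each member is independent. Hence the restriction to these elements is a direct sum of at least $K/\gamma_d$ forks. □

*Proof of Theorem 3.1.* A block can be written with $d^2+d2^d+1$ symbols, each an element of $E$ or a blank. By Lemma 3.4, there are at most $(n+1)^{c_d\tau(\mathcal F)}$ valid frames. Lemma 3.2 gives the upper bound.

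For the lower bound, let $\mathcal F/S$ restrict to a direct sum of $\tau=\tau(\mathcal F)$ forks. Order $E$ with $S$ first, then the centers, then the leaves, and then the remaining elements. Take $S$ together with either the center or both leaves of each fork, and extend this set greedily through the remaining elements. This gives $2^\tau$ distinct independent sets.

Let $X$ be one of them, and let $u\notin X$. If $u$ is not a center, it forms a dependent set with the elements of $X$ that precede it. If $u$ is a center with leaves $a,b$, then $S+u+a$ and $S+u+b$ are dependent subsets of $X+u$, and removing one element later than $u$ cannot destroy both. Thus $X$ is locally optimal. □

**Remark 3.5.** The bound on circuit size cannot be dropped. A knapsack system has no $2K_2$ minor: the same four items cannot be split both into two overweight pairs and into two feasible pairs. Hence it has $\tau\le1$. Now take weights $n,n-1,\dots,1$ in this order. Some capacity $C$ is the exact weight of at least $2^n/(n^2+1)$ sets, and all these sets are locally optimal.

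## 4 Polynomial Time Algorithm

In this section we make Theorem 3.1 algorithmic. Following [16], the robustness of a probability distribution on $\mathcal F$ is $\min_k\mathbb E[p_{\le k}(X)]/\mathrm{opt}_k$.

**Theorem 4.1.** *Fix $d\ge2$. Given $\mathcal F$ with circuits of size at most $d$, an order of $E$, and an integer $r\ge\tau(\mathcal F)$, all locally optimal sets can be listed in $(n+1)^{O(c_d(r+1))}$ time. For fixed $d$ and $r$, one can compute in polynomial time all values $\mathrm{opt}_k$, a max-robust set, and a distribution of maximum robustness.*

*Proof.* Generate all frames of length at most $\gamma_dr$. Run DECODE on each, and keep the outputs that are locally optimal. By Lemmas 3.2 and 3.4, the list is complete. There are at most $(n+1)^{c_dr}$ frames. Decoding a frame of length $K$ takes at most $(K+1)n2^K$ independence tests, and checking the output takes $O(n^2)$ more. This gives the time bound.

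Now order $E$ so that $p_1\ge\dots\ge p_n$. Adding an element, or exchanging an element for an earlier one, does not decrease any $p_{\le k}$. Each such move increases $\sum_{x\in X}(n+1-x)$. Hence, for every $Y\in\mathcal F$, the list contains a set $X$ with $p_{\le k}(X)\ge p_{\le k}(Y)$ for all $k$.

We can therefore read the values $\mathrm{opt}_k$ and a max-robust set from the list. Some optimal distribution is also supported on the list, and it is found by a linear program with one variable for each listed set and one for the robustness. □

The exponent must grow linearly in $r$ under the Exponential Time Hypothesis, already for $d=2$. Indeed, a graph partitioned into $r$ cliques has $\tau\le r$, and with unit prices its max-robust stable sets are its maximum stable sets. Under that hypothesis, no $f(r)n^{o(r)}$ time algorithm decides whether such a graph has a stable set of size $r$ [3, Chapter 14].

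## 5 Approximation Scheme and the Classification

In this section we treat the knapsack version. Let $\sigma(\mathcal F)$ be the largest $r$ such that $rK_2$ is a minor of $\mathcal F$.

**Theorem 5.1.** *Fix $d\ge2$ and $r$. On systems with circuits of size at most $d$ and $\sigma(\mathcal F)\le r$, the knapsack version has a pseudo-polynomial time algorithm and an FPTAS.*

The proof combines the dynamic program of [12] with the following result of Yolov. We include a short derivation of it from Theorem 4.1.

**Lemma 5.2** (Yolov [18])**.** *Under the assumptions of Theorem 5.1, the maximal sets of $\mathcal F$ can be listed in polynomial time.*

*Proof.* Let $\mathcal F'$ consist of the subsets of $E\times\{1,2\}$ whose projection to $E$ lies in $\mathcal F$. Its circuits have size at most $d$. If $X$ is maximal in $\mathcal F$, then $X\times\{1,2\}$ is locally optimal in $\mathcal F'$ for every order. By Theorem 4.1, it suffices to show $\tau(\mathcal F')\le\sigma(\mathcal F)$.

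Put $s=\tau(\mathcal F')$. Deleting one leaf from each fork shows that some contraction $\mathcal F'/S$ restricts to $sK_2$ on a set $Z$. Let $\{z,\bar z\}$ be one of its pairs, and suppose that the other copy $z'$ of $z$ lies in $S\cup Z$. Then $S\cup\{z',\bar z\}$ is independent and $S\cup\{z',\bar z,z\}$ is dependent, although they have the same projection. This is impossible. So $Z$ projects injectively and avoids the projection of $S$, which gives an $sK_2$ minor of $\mathcal F$. □

*Proof of Theorem 5.1.* Delete the items that are infeasible on their own. Order the rest by nonincreasing price, so that $p_1=\mathrm{opt}_1$, and put $U=p(E)$. List the maximal sets of $\mathcal F$ by Lemma 5.2. The feasible sets are their subsets of weight at most $C$.

Fix a listed set $\{e_1<\dots<e_s\}$ and targets $y_1,\dots,y_n$. Let $f(i,\ell,P)$ be the least weight of a set $X\subseteq\{e_1,\dots,e_i\}$ with $|X|=\ell$, $p(X)=P$, and $p_{\le k}(X)\ge y_k$ for all $k\le\ell$. The value is $\infty$ if there is no such set. The cases $i=0$ and $\ell=0$ are immediate. For $i,\ell\ge1$, the value is $\infty$ if $P<y_\ell$, and otherwise

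$$f(i,\ell,P)=\min\{f(i-1,\ell,P),\ f(i-1,\ell-1,P-p_{e_i})+w_{e_i}\}.$$

This is the recurrence of [12, Section 4], with the targets supplied as input.

Running it with zero targets on all listed sets gives every $\mathrm{opt}_k$. With targets $y_k=\alpha\,\mathrm{opt}_k$, an $\alpha$-robust set exists if and only if some listed set has an entry $f(s,\ell,P)\le C$ with $P\ge\alpha\,\mathrm{opt}_n$. The maximum robustness $\alpha^*$ is one of the at most $n(U+1)$ numbers $P/\mathrm{opt}_k$ with $0\le P\le U$. Trying them all gives an exact algorithm that is polynomial in the input length and $U$.

For $0<\varepsilon<1$, put $\delta=\varepsilon/(2n)$, and round each price down to a multiple of $\delta p_1/n$. After scaling, the prices are integers of size at most $2n^2/\varepsilon$. So the exact algorithm solves the rounded instance in time polynomial in the input length and $1/\varepsilon$.

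For a feasible set $X$, write $a=p_{\le k}(X)$ and $b=\mathrm{opt}_k$, and let $a',b'$ be the corresponding values for the rounded prices before scaling. Both $a-a'$ and $b-b'$ lie in $[0,\delta b]$. Therefore

$$\frac{a'}{b'}\ge\frac{a'}{b}\ge\frac ab-\delta\qquad\text{and}\qquad\frac ab\ge(1-\delta)\frac{a'}{b'}\ge\frac{a'}{b'}-\delta.$$

Thus rounding changes the robustness of each feasible set by at most $\delta$, and the output has robustness at least $\alpha^*-\varepsilon/n$. The most expensive item alone is $1/n$-robust, so this is at least $(1-\varepsilon)\alpha^*$. □

We can now state the classification.

**Theorem 5.3.** *Let $\mathcal C$ be a minor-closed class of independence systems whose circuits have size at most a constant $d$, each given by its list of circuits.*

(a) *If $rP_3\notin\mathcal C$ for some $r$, the max-robust problem on $\mathcal C$ is solvable in polynomial time. Otherwise it is strongly NP-hard.*

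(b) *If $rK_2\notin\mathcal C$ for some $r$, the knapsack version on $\mathcal C$ has a pseudo-polynomial time algorithm and an FPTAS. Otherwise it is strongly NP-hard.*

*In both hard cases there is no FPTAS unless P = NP.*

*Proof.* If $rP_3\notin\mathcal C$, then every member of $\mathcal C$ has $\tau<r$, and Theorem 4.1 applies. Otherwise Theorem 2.1 applies.

If $rK_2\notin\mathcal C$, then every member has $\sigma<r$, and Theorem 5.1 applies. Otherwise $\mathcal C$ contains every system whose circuits are disjoint pairs, since each is a restriction of some $rK_2$. Then Theorem 2.2 applies. The last assertion was shown at the end of Section 2. □

A minor of the stable set system of a graph is the stable set system of an induced subgraph, together with elements that lie in no independent set. Hence the same classification holds for hereditary graph classes, with induced subgraphs in place of minors. For one forbidden induced subgraph it reads as follows.

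**Corollary 5.4.** *Assume P ≠ NP, fix a graph $H$, and consider stable sets in graphs with no induced copy of $H$. The max-robust problem is polynomially solvable if and only if every component of $H$ is a path with at most three vertices. The knapsack version has an FPTAS if and only if every component of $H$ has at most two vertices.*
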